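# Gauss-Seidel HALS Algorithm with One-Sided Regularization: Exact Rate, Best Update Orders and Local Recovery of Sparse Factors

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In sparse or smooth Nonnegative Matrix Factorization (NMF), regularization is often applied to one factor only. The resulting problem generally has no solution, so standard convergence theory does not say what an algorithm computes. We study this question for the Gauss-Seidel Hierarchical Alternating Least Squares algorithm. We first prove that, for every data matrix and fixed update order, the objective value of a nondegenerate run approaches its limit at the exact order $1/t$ in the number $t$ of rounds. If the normalized factors converge, the leading constant is determined by a linear complementarity problem that does not contain the regularization parameters. For a given limit, interleaving the two factors minimizes this constant. Updating them separately can multiply it by nearly $K-1$, where $K$ is the number of components. We then propose an order under which the algorithm recovers sparse factors, even when the factorization is not unique. This result is local, and assumes a positive basis matrix and a first-order condition on the sparse factor. The error is $O(1/t)$ plus a multiple of the noise level.

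***key words:*** *nonnegative matrix factorization, hierarchical alternating least squares algorithm, update order, convergence rate, sparseness, linear complementarity problem*

## 1. Introduction

Nonnegative Matrix Factorization (NMF) [1] approximates a nonnegative $M\times N$ matrix $X$ by $WH^{\mathrm T}$, where $W=[w_1,\dots,w_K]$ and $H=[h_1,\dots,h_K]$ are nonnegative. To obtain a sparse or smooth $H$, one often considers the problem

$$
\begin{array}{ll}\text{minimize}& f(W,H)=D(W,H)+\sum_{k=1}^K\varphi(h_k)\\ \text{subject to}& W\ge0,\ H\ge0,\end{array}\tag{1}
$$

where

$$
D(W,H)=\tfrac12\|X-WH^{\mathrm T}\|^2,\qquad \varphi(h)=\alpha_{\rm sp}\mathbf 1^{\mathrm T}h+\tfrac{\alpha_{\rm sm}}2\|Lh\|^2 .
$$

Here $\|\cdot\|$ is the Euclidean or Frobenius norm, $L$ is a real matrix, and $\alpha_{\rm sp},\alpha_{\rm sm}\ge0$ are not both zero. This model appears in [2] and includes graph regularized NMF [3].

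The Hierarchical Alternating Least Squares (HALS) algorithm [2], [4] updates one column at a time. Kimura and Takahashi [5] developed a monotone version for (1), called the Gauss-Seidel HALS (GSHALS) algorithm. They replaced the lower bound $0$ by $\epsilon>0$ and proved that all limit points are stationary for the modified problem. They also compared two update orders experimentally, without settling which is faster.

However, (1) itself is ill-posed, because shrinking $H$ and enlarging $W$ reduces the penalty without changing $D$ [6]–[9]. Convergence theorems that require a finite limit point, such as those in [10], therefore do not apply. The usual remedy is to normalize or penalize $W$. In the work closest to ours, Cohen and Leplat [9] showed that a one-sided penalty does not change the infimum. They also analyzed slow scaling dynamics on a toy problem. These results do not describe the iterates of GSHALS on (1).

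The objective of this paper is to describe those iterates. We show that the algorithm reduces its own regularization on a definite schedule, and that this can be useful.

1. On every regular run (defined in Sect. 2.2), the penalty and the objective gap are asymptotically equal and of exact order $1/t$ (Theorem 1). No genericity or second-order condition is needed.
2. If the normalized factors also converge, we determine the leading constant for every update order and identify the best orders for that limit (Theorem 2 and Corollary 1).
3. For the interleaved order with $\alpha_{\rm sp}>0$ and a sufficiently good initial objective value, the $1/t$ law persists under a lower bound $\epsilon>0$ for about $\epsilon^{-1/2}$ rounds (Theorem 3).
4. The order also restricts which exact factorizations can be limits (Theorem 4). If $h_k$ is updated just before $w_k$, the algorithm locally recovers full-rank factors with $W>0$ whose columns $h_k$ are sharp local minimizers of $\|h\|_1/\|h\|$ (Theorem 5). This ratio underlies Hoyer's sparseness measure [11].

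Related selection effects are known for diverging gradient descent on homogeneous networks [12] and for gradient flow with small weight decay [13]. In contrast to those settings, the behavior here is governed by a nonsymmetric matrix that records the update order. Recovery in NMF by decreasing thresholds was proved under a generative model in [14]. There the schedule is supplied to the algorithm, whereas here it is generated by the iteration.

## 2. GSHALS Algorithm with One-Sided Regularization

### 2.1 GSHALS Algorithm

Let $E=X-WH^{\mathrm T}$, $T_k=w_kh_k^{\mathrm T}$ and $R_k=E+T_k$. The update rules of [5] are

$$
w_k\leftarrow\left[\frac{R_kh_k}{\|h_k\|^2}\right]_{\epsilon+},\tag{2}
$$

$$
h_{kn}\leftarrow\left[\frac{(R_k^{\mathrm T}w_k)_n-\alpha_{\rm sp}-\alpha_{\rm sm}\sum_{n'\ne n}(L^{\mathrm T}L)_{nn'}h_{kn'}}{\|w_k\|^2+\alpha_{\rm sm}(L^{\mathrm T}L)_{nn}}\right]_{\epsilon+},\tag{3}
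$$

where $[\cdot]_{\epsilon+}$ is the entrywise maximum with $\epsilon$. Each rule minimizes $f$ exactly in the updated variables. Updating $h_k$ means applying (3) once to each of its entries.

A *round* updates the $2K$ columns once in a fixed order. We write $j\prec i$ if column $j$ is updated before column $i$. Three examples are

$$w_1\to h_1\to w_2\to h_2\to\cdots\to w_K\to h_K,\tag{4}$$
$$w_1\to\cdots\to w_K\to h_1\to\cdots\to h_K,\tag{5}$$
$$h_1\to w_1\to h_2\to w_2\to\cdots\to h_K\to w_K.\tag{6}$$

We call them the *interleaved*, *separated* and *swapped* orders. The first two were compared in [5]. **Except in Sect. 3.3, we take $\epsilon=0$.**

### 2.2 Problem of GSHALS Algorithm

At a stationary point of (1), both $w_k^{\mathrm T}\nabla_{w_k}f$ and $h_k^{\mathrm T}\nabla_{h_k}f$ vanish. Their difference is $h_k^{\mathrm T}\nabla\varphi(h_k)$. Hence every stationary point has $H=0$ if $\alpha_{\rm sp}>0$.

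To see what the algorithm does instead, let $M=N=K=1$, $X=1$ and $\alpha_{\rm sm}=0$. Under (4), the penalty $p=\alpha_{\rm sp}h\in(0,1)$ is updated as $p\leftarrow p(1-p)$. Thus $w\to\infty$ and $tp\to1$, whatever the value of $\alpha_{\rm sp}$.

In general, we separate the scales from the factors by setting

$$\eta_k=\|h_k\|,\qquad u_k=\eta_kw_k,\qquad v_k=h_k/\eta_k .$$

We call $x=(U,V)$ the *normalized pair*. It is used only in the analysis. We also put $p_k=\varphi(h_k)$ and $P=\sum_kp_k$. Values after $t$ rounds are written $x_t$, $P_t$, $f_t$, $p_k(t)$ and so on, and $f_\infty=\lim_t f_t$. The leading part of the penalty has degree $\nu$ and is proportional to $\ell(h)^\nu$, where

$$
(\nu,\ell(h))=\begin{cases}(1,\ \mathbf 1^{\mathrm T}h)&\text{if }\alpha_{\rm sp}>0,\\ (2,\ \|Lh\|)&\text{if }\alpha_{\rm sp}=0.\end{cases}
$$

**Definition 1:** A run is *regular* if no column ever vanishes and $\liminf_t\|T_k(t)\|>0$ for all $k$. When $\nu=2$, we also require $\liminf_t\|Lv_k(t)\|>0$ for all $k$.

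Let $D_{K-1}$ be the infimum of $D$ over nonnegative factorizations with $K-1$ components. Removing $T_k$ leaves such a factorization, and $0\le T_k\le WH^{\mathrm T}$ entrywise. Therefore every feasible point with $f\le\bar f$ satisfies

$$\sqrt{2D_{K-1}}-\sqrt{2\bar f}\le\|T_k\|\le\|X\|+\sqrt{2\bar f}.\tag{7}$$

In particular, when $\alpha_{\rm sp}>0$, a run is regular as soon as its objective value falls below $D_{K-1}$.

Below, $c$ and $C$ denote positive constants that are independent of $t$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

## 3. Convergence Rate of GSHALS Algorithm

### 3.1 Exact Order of Convergence

**Theorem 1:** Consider a regular run with any fixed update order. Every limit point of $\{x_t\}$ is a stationary point of $D$ on the nonnegative orthant. Moreover, there are $c,C,\kappa>0$ such that, for all large $t$,

$$\frac ct\le P_t\le\frac Ct,\qquad |f_t-f_\infty-P_t|\le\frac C{t^{1+\kappa}}.$$

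Thus a regular run never converges linearly in objective value. We prove the theorem after two lemmas.

Fix one round, freeze the scales $\eta_k$ at their initial values, and put $\Pi(x)=\sum_k\varphi(\eta_kv_k)$. In the variables $(U,V)$, the round is exact coordinate descent on $F=D+\Pi$. It moves $x$ to a point $x+\delta$, whose normalization is the next pair $x^+$. A superscript $+$ always denotes a value after the round. Put

$$d=(f-f^+)^{1/2},\qquad a_k=\log(\eta_k/\eta_k^+),\qquad \zeta=x^+-x .$$

We label the $2K$ blocks of a direction $\xi$ by $w_k$ and $h_k$. Let $J_{w_k}\xi=\xi_{w_k}v_k^{\mathrm T}$ and $J_{h_k}\xi=u_k\xi_{h_k}^{\mathrm T}$, and define

$$\beta_x(\xi,\xi')=\sum_{j\preceq i}\langle J_j\xi,J_i\xi'\rangle .$$

Let $Q(x)$ be the block lower triangular part of $\nabla^2D(x)$ in the update order, including the diagonal blocks. Direct differentiation gives

$$\langle Q(x)\xi,\xi'\rangle=\beta_x(\xi,\xi')-\sum_{k:\,w_k\prec h_k}\xi_{w_k}^{\mathrm T}E\xi'_{h_k}-\sum_{k:\,h_k\prec w_k}(\xi'_{w_k})^{\mathrm T}E\xi_{h_k}.\tag{8}$$

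Finally, let $\xi_k=\xi_k(x)$ be the scaling direction, with $u_k$ in block $w_k$, $-v_k$ in block $h_k$, and zeros elsewhere. Scale invariance gives $\langle\nabla D(x),\xi_k\rangle=0$.

**Lemma 1:** Let $\Omega$ be a compact set of normalized nonnegative pairs on which all $u_k\ne0$, and also all $Lv_k\neq0$ if $\nu=2$. The following estimates hold uniformly for rounds with $x\in\Omega$, bounded $X$ and $P$, and sufficiently small $d$.

(a) $\delta$, $\zeta$, $a_k$, $P$ and $\log(p_k^+/p_k)$ are $O(d)$.

(b) There is a vector $g\ge0$ with $\langle g,x+\delta\rangle=0$ and
$$g=\nabla D(x)+\nabla\Pi(x)+Q(x)\delta+O(d^2).$$
In particular, $\nabla D(x+\delta)-g=O(d)$.

(c) $\nu p_k=\beta_x(\delta,\xi_k)+O(d^2)$.

(d) $\delta=\sum_ka_k\xi_k+\zeta+O(d^2)$.

*Proof:* We have $p_k\asymp\eta_k^\nu$, and the first two derivatives of $\Pi$ are $O(P)$ on bounded sets. The entries of $w_k$ do not interact, so the round consists of scalar minimizations. Let $g_i$ be the partial derivative of $F$ in variable $i$ just after its update. Then $g_i\ge0$ and $g_i(x_i+\delta_i)=0$.

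This update decreases $F$ by $g_ix_i+m_i\delta_i^2/2$, where $m_i$ is at least the squared norm of the other column of the same component. The first updated column of each component therefore moves by $O(d)$. It stays away from zero, so the second also moves by $O(d)$. Hence

$$\delta=O(d),\qquad \sum_i|g_i\delta_i|=\langle g,x\rangle\le d^2.\tag{9}$$

The diagonal blocks of $\nabla^2D$ are multiples of the identity. Taylor expansion thus gives the formula in (b), with error $O(d^2+Pd)$. Taking the inner product with $\xi_k$ and using (9), we obtain

$$h_k^{\mathrm T}\nabla\varphi(h_k)=\langle Q(x)\delta,\xi_k\rangle+O(d^2+Pd).$$

The left-hand side is at least $p_k$, so $P=O(d)$. This proves (b).

The left-hand side also equals $\nu p_k+O(p_k^2)$. By (8), $\langle Q\delta,\xi_k\rangle-\beta_x(\delta,\xi_k)$ equals $\pm\langle\nabla_jD(x),\delta_j\rangle$ for $j=w_k$ or $j=h_k$. This is $O(d^2)$ by (9), because $\nabla D(x)=g+O(d)$. Hence (c) holds.

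Finally, $e^{-a_k}=\|v_k+\delta_{h_k}\|$. Normalization multiplies blocks $w_k$ and $h_k$ of $x+\delta$ by $e^{-a_k}$ and $e^{a_k}$, respectively. This gives (d) and the rest of (a). □

The second lemma is the Łojasiewicz inequality of Bolte, Daniilidis and Lewis, applied to $D$ plus the indicator function of the orthant.

**Lemma 2** ([15, Theorem 3.1]): For each stationary point $\bar x$ of $D$ on the orthant, there are $\theta\in[1/2,1)$ and $C$ such that
$$|D(y)-D(\bar x)|^\theta\le C\|\nabla D(y)-g\|$$
for all $y\ge0$ near $\bar x$ and all $g\ge0$ with $\langle g,y\rangle=0$.

*Proof of Theorem 1:* Let $r_t=f_t-f_\infty$, so that $d_t^2=r_t-r_{t+1}\to0$. By regularity and (7), Lemma 1 applies for large $t$. It shows that $P_t\to0$ and that every limit point is stationary with $D=f_\infty$.

Cover the compact limit set by finitely many neighborhoods from Lemma 2. Applying that lemma at $x_t+\delta_t$ gives $|r_{t+1}-P_{t+1}|\le Cd_t^{1/\theta}$ for some $\theta\in[1/2,1)$. Both $r$ and $P$ change by $O(d_t^2)$ in one round, so

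$$|r_t-P_t|\le Cd_t^{1/\theta}.\tag{10}$$

In particular, $r_t\le Cd_t$. Thus $r_t-r_{t+1}\ge cr_t^2$, which implies $r_t\le C/t$.

Choose $b\in(0,1)$ with $1+b>2\theta$, and put

$$m=\lceil t^b\rceil,\qquad\kappa=\min\Big\{\frac{1-b}2,\ \frac{1+b}{2\theta}-1\Big\}.$$

The sum of $d_\tau^2$ over $[t-m,t+m)$ is $O(1/t)$. So there are $s_-\in[t-m,t)$ and $s_+\in[t,t+m)$ with $d_{s_\pm}^2=O(t^{-1-b})$. By (10),
$$r_{s_\pm}=P_{s_\pm}+O(t^{-1-\kappa}).$$
By the Cauchy-Schwarz inequality, the sum of $d_\tau$ over the same interval is $O(t^{-\kappa})$. Lemma 1(a) gives $P_{s_\pm}=P_t(1+O(t^{-\kappa}))$. Hence $P_t\le C/t$, and $r_{s_+}\le r_t\le r_{s_-}$ yields $r_t=P_t+O(t^{-1-\kappa})$.

It remains to bound $y_t=tP_t>0$ from below. For $t\le s\le2t$,

$$\Big|\log\frac{P_s}{P_t}\Big|\le C\sum_{\tau=t}^{2t-1}d_\tau\le C(tr_t)^{1/2}\le C(y_t+t^{-\kappa})^{1/2}\le C.\tag{11}$$

Thus $y_s\ge cy_t$. Also, there is $\bar y>0$ such that $y_{2t}\ge y_t$ whenever $t$ is large and $y_t\le\bar y$. Along $t=2^jt_0$ with $t_0$ large, $y_t$ therefore never falls below $\min\{y_{t_0},c\bar y\}$. The inequality $y_s\ge cy_t$ covers the remaining times. □

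### 3.2 Effect of Update Order

Suppose that $x_t\to x^*=(U^*,V^*)$, and write $T_k^*=u_k^*v_k^{*\mathrm T}$. Since $\zeta_t\to0$, a regular run has this property whenever one of its limit points is isolated among normalized stationary points.

Let $G_{kl}=\langle T_k^*,T_l^*\rangle$ and $B_{kl}=\beta_{x^*}(\xi_l,\xi_k)$. Since $J_{w_k}\xi_k=T_k^*=-J_{h_k}\xi_k$, we have $B_{kk}=G_{kk}$ and $B_{kl}=S_{kl}G_{kl}$ for $k\ne l$, where

$$S_{kl}=[w_l\prec w_k]-[h_l\prec w_k]-[w_l\prec h_k]+[h_l\prec h_k]$$

and $[\cdot]$ is the indicator of a statement. Note that $S_{lk}=-S_{kl}$. Also, $S_{kl}\ne0$ exactly when one, but not both, of $w_l,h_l$ is updated between $w_k$ and $h_k$. Thus $S_{kl}=0$ for (4) and (6), while $S_{kl}=\operatorname{sgn}(k-l)$ for (5).

The symmetric part of $B$ is a positive diagonal matrix. Hence the linear complementarity problem

$$z\ge\mathbf 1,\qquad\gamma=Bz\ge0,\qquad\gamma^{\mathrm T}(z-\mathbf 1)=0\tag{12}$$

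has a unique solution [16, Theorem 3.1.6].

**Theorem 2:** If a run is regular and $x_t\to x^*$, then

$$t\,p_k(t)\to\frac{\gamma_k}{\nu^2},\qquad\|h_k(t)\|=t^{-z_k/\nu+o(1)},$$

and

$$\lim_{t\to\infty}t\,(f_t-f_\infty)=\frac1{\nu^2}\sum_{k=1}^Kz_k^2\|T_k^*\|^2.\tag{13}$$

*Proof:* Let $t\le s\le2t$. Sums over $\tau$ run from $t$ to $s-1$, and $o(1)$ is uniform in $s$ as $t\to\infty$. We have $\sum_\tau d_\tau\le C$ by (11), and $\sum_\tau d_\tau^2=o(1)$. In Lemma 1(c) and (d), we may therefore replace $x_\tau$ by $x^*$ in the coefficients, with total error $o(1)$. Since $\sum_\tau\zeta_\tau=x_s-x_t=o(1)$, we get

$$\sum_\tau\delta_\tau=\sum_k\Big(\sum_\tau a_k(\tau)\Big)\xi_k(x^*)+o(1),\qquad \nu\sum_\tau p(\tau)=B\sum_\tau a(\tau)+o(1).\tag{14}$$

The ratio $p_k/\eta_k^\nu$ has a positive limit, so $\log(p_k(s)/p_k(t))=-\nu\sum_\tau a_k(\tau)+o(1)$. The bounded positive vectors $q(t)=\nu^2t\,p(t)$ thus satisfy

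$$\log q(s)-\log q(t)=\sum_\tau\frac{\mathbf 1-B^{-1}q(\tau)}\tau+o(1).\tag{15}$$

This is a perturbed Lotka-Volterra system in the time $\log t$. Following [17], we use the Volterra function

$$\Theta(q)=\sum_k\Big(q_k-\gamma_k-\gamma_k\log\frac{q_k}{\gamma_k}\Big)\ge0,$$

where the last term is omitted if $\gamma_k=0$. Note that $\Theta(q)\to0$ if and only if $q\to\gamma$. As a function of $\log q$, it has gradient $q-\gamma$ and a bounded Hessian along the run. By (12),

$$
(q-\gamma)^{\mathrm T}(\mathbf 1-B^{-1}q)=q^{\mathrm T}(\mathbf 1-z)-(q-\gamma)^{\mathrm T}B^{-1}(q-\gamma)\le-c\|q-\gamma\|^2 .
$$

The increments of $\log q$ are $O(d_\tau+1/\tau)$. Their squares therefore sum to $o(1)$, and $q$ has bounded total variation on $[t,2t]$. Expand each increment of $\Theta$, and treat the error in (15) by summation by parts. This gives

$$\Theta(q(s))\le\Theta(q(t))-c\sum_\tau\frac{\|q(\tau)-\gamma\|^2}\tau+o(1).\tag{16}$$

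Fix $b>0$ and let $t$ be large. If $\Theta\ge b$ throughout $[t,2t]$, then (16) decreases $\Theta$ by a positive amount depending only on $b$. Otherwise, we apply (16) from a time at which $\Theta<b$ and obtain $\Theta(q(2t))\le2b$. Hence $\Theta\le2b$ eventually along $2^jt_0$, and $\Theta\le3b$ at all large times. Therefore $q\to\gamma$.

Now (14) gives

$$\sum_{\tau=t}^{2t-1}a(\tau)\to\frac{\log2}\nu\,z,\tag{17}$$

which yields the exponent of $\|h_k\|$. Finally, (13) follows from Theorem 1 and $\mathbf 1^{\mathrm T}\gamma=z^{\mathrm T}Bz=\sum_kz_k^2G_{kk}$. □

**Corollary 1:** For a given limit $x^*$, the constant (13) lies between $\nu^{-2}\sum_k\|T_k^*\|^2$ and $\nu^{-2}K\|X\|^2$. The lower bound is attained if and only if $B\mathbf 1\ge0$. In particular, it is always attained by the orders (4) and (6).

*Proof:* The claims about the lower bound follow from $z\ge\mathbf 1$ and uniqueness in (12). Put $\Gamma=\sum_kz_k^2G_{kk}$ and $Y=\sum_kT_k^*$. Stationarity gives $\langle X-Y,Y\rangle=0$, so $\|Y\|\le\|X\|$. Since $B_{kl}\le G_{kl}$,
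$$\Gamma=\mathbf 1^{\mathrm T}Bz\le\sum_lz_l\langle Y,T_l^*\rangle\le\|X\|\sqrt{K\Gamma}.\qquad\square$$

We next give an example in which the separated order is much slower.

**Example 1:** Let $K\ge3$, $\alpha_{\rm sp}>0$ and $X=ZZ^{\mathrm T}$, where $Z$ is $I_K$ with the row $b\mathbf 1^{\mathrm T}$ appended and $b>0$. The leading block of $X$ is $I_K$. In any exact nonnegative factorization with $K$ components, the leading blocks of both factors must therefore be scaled permutation matrices. So the factorization is unique up to scaling and permutation.

By Lemma 2 and compactness, $D$ has no stationary values in some interval $(0,c)$. Consequently, every run with a sufficiently small initial objective value is regular, and its normalized pairs converge to this factorization.

Here $G_{kl}/G_{kk}=\lambda=b^4/(1+b^2)^2$ for $k\ne l$. Take $b$ so large that $\lambda(K-1)\ge K-2$. For the order (5), the solution of (12) is $z=(\lambda(K-1),1,\dots,1)^{\mathrm T}$. Indeed, $\gamma_1=0$ and
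$$\gamma_k/G_{kk}=1+\lambda(z_1+2k-K-2)>0\qquad(k\ge2).$$
The ratio of the constants (13) for the orders (5) and (4) is

$$\frac{(K-1)\left(1+\lambda^2(K-1)\right)}K,$$

which tends to $K-1$ as $b\to\infty$. This is also the asymptotic ratio of the numbers of rounds needed to reach a small objective value.

These comparisons concern objective values at a common limit. The experiments in [5] use $\epsilon>0$ and a gradient-based stopping rule, and their runs may approach different points.

### 3.3 Effect of Positive Lower Bound

We now consider the algorithm exactly as analyzed in [5], with $W,H\ge\epsilon$.

**Theorem 3:** Let $\alpha_{\rm sp}>0$ and $\bar f<D_{K-1}$, and use the order (4). There are $c,C>0$, independent of $\epsilon\ge0$ and of the initial point, such that every run from a feasible point with $f\le\bar f$ satisfies

$$\frac c{t+1/\|h_k(0)\|}\le\|h_k(t)\|\le C\Big(\frac1t+\sqrt\epsilon\Big)\qquad(t\ge1).$$

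Hence the penalty at every limit point is $O(\sqrt\epsilon)$. From an initial point that does not depend on $\epsilon$, reaching this level takes on the order of $\epsilon^{-1/2}$ rounds.

*Proof:* Consider the moment just after $w=w_k$ is updated. Let $h=h_k$, $\eta=\|h\|$ and $y=h^+-h$. By (7), both $\|w\|\eta$ and $\|w\|\eta^+$ lie between positive constants. Also, $\epsilon\le\eta\le\bar f/\alpha_{\rm sp}$.

Optimality of $w$ gives $-Eh\ge0$ and $(w-\epsilon\mathbf 1)^{\mathrm T}Eh=0$. Hence $0\le-w^{\mathrm T}Eh\le C\epsilon\eta$, and

$$\alpha_{\rm sp}\eta\le h^{\mathrm T}\nabla_hf\le C\eta .$$

Let $g_n$ be the partial derivative of $f$ just after $h_n$ is updated. Then $g\ge0$, $g^{\mathrm T}(h^+-\epsilon\mathbf 1)=0$ and $\|g\|\le C/\eta$. The argument for (9) gives $\|y\|\le C\eta d$ and $0\le h^{\mathrm T}g\le d^2+C\epsilon/\eta$. Moreover,

$$h^{\mathrm T}g=h^{\mathrm T}\nabla_hf+\|w\|^2h^{\mathrm T}y+O(\eta^2d).$$

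The last term is at most $\alpha_{\rm sp}\eta/2+Cd^2$ in absolute value. Since $\log(\eta^+/\eta)=h^{\mathrm T}y/\eta^2+O(d^2)$, we obtain

$$-C\eta-Cd^2\le\log(\eta^+/\eta)\le-c\eta+Cd^2+C\epsilon/\eta .$$

The left inequality gives $1/\eta^+\le(1/\eta+C)e^{Cd^2}$. Because $\sum_td_t^2\le\bar f$, the lower bound follows.

The right inequality gives $1/\eta^+\ge(1/\eta+c)e^{-Cd^2}$ whenever $\eta\ge C_1\sqrt\epsilon$, for a suitable $C_1$. If this condition holds at all times before $t$, then $\eta(t)\le C/t$. Otherwise, let $s<t$ be the last time at which it fails. Then $\eta(t)\le C\eta(s+1)\le C\eta(s)\le C\sqrt\epsilon$. □

## 4. Factors Selected by GSHALS Algorithm

### 4.1 Necessary Condition for Limits

We return to $\epsilon=0$. Although the penalty tends to zero, $\sum_tP_t$ diverges. The penalty can therefore still move the iterates along a continuum of exact factorizations.

For a $K\times K$ matrix $A$, let $\xi_A(x)=(UA,-VA^{\mathrm T})$. This direction preserves $UV^{\mathrm T}$ to first order, so $\langle\nabla D(x),\xi_A(x)\rangle=0$ for every $x$.

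**Theorem 4:** Suppose that a regular run satisfies $x_t\to x^*$ and $U^*V^{*\mathrm T}=X$. If $\xi_A=\xi_A(x^*)$ is positive at all zero entries of $x^*$, then

$$\Psi(A)=\sum_kz_k\beta_{x^*}(\xi_k,\xi_A)+\sum_k\gamma_k\langle\nabla\log\ell(v_k^*),(\xi_A)_{h_k}\rangle\ge0 .$$

*Proof:* For large $t$, the vector $g$ of Lemma 1 is supported on the zero entries of $x^*$. Hence

$$0\le\langle g,\xi_A(x_t)\rangle=\langle\nabla\Pi(x_t)+Q(x_t)\delta_t,\xi_A(x_t)\rangle+O(d_t^2).$$

We have $\nabla_{v_k}\Pi=p_k(\nu\nabla\log\ell(v_k^*)+o(1))$, and $E\to0$ in (8). Sum over $[t,2t)$ and use Theorem 2, (14) and (17). The right-hand side tends to $\Psi(A)\log2/\nu$. □

**Example 2:** Let $K=2$, $\alpha_{\rm sp}>0$ and $X=\begin{bmatrix}2&1\\3&1\end{bmatrix}$. The exact factorization with the sparsest second factor is $x^*=(X,I_2)$. Here $G_{12}=0$, so $z=\mathbf 1$ and $\gamma=(13,2)^{\mathrm T}$.

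Take $A_{21}=-1$, $A_{12}=-b$ and a zero diagonal, with small $b>0$. For both (4) and (5),
$$\Psi(A)=-u_1^{*\mathrm T}u_2^*+\gamma_2+O(b)=-3+O(b).$$
Thus no run with either order has normalized pairs converging to $(X,I_2)$, however large $\alpha_{\rm sp}$ is.

For the swapped order with $\alpha_{\rm sp}>0$, we have $z=\mathbf 1$, $\gamma_k=\|T_k^*\|^2$ and $\beta_{x^*}(\xi_k,\xi)=-\|T_k^*\|^2v_k^{*\mathrm T}\xi_{h_k}$. Consequently,

$$\Psi(A)=\sum_k\|T_k^*\|^2\Big(\frac{\mathbf 1}{\mathbf 1^{\mathrm T}v_k^*}-v_k^*\Big)^{\mathrm T}(\xi_A)_{h_k}.\tag{18}$$

The vector in parentheses is the gradient of $\log(\mathbf 1^{\mathrm T}h/\|h\|)$ at $v_k^*$. This suggests using the order (6) to find sparse factors.

### 4.2 Local Recovery with Swapped Order

Let $x^*=(U^*,V^*)$ be a normalized nonnegative pair that satisfies the following conditions.

**(A1)** Both matrices have rank $K$, all entries of $U^*$ are positive, and $V^*$ has no zero row.

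**(A2)** For each $k$, we have $\mathbf 1^{\mathrm T}y>0$ for all nonzero $y$ in the cone
$$\mathcal C_k=\{y\in\operatorname{range}V^*:\ y^{\mathrm T}v_k^*=0,\ \ y_n\ge0\text{ whenever }v^*_{kn}=0\}.$$

Condition (A2) says that $\|h\|_1/\|h\|$ increases to first order when $v_k^*$ is turned within the nonnegative part of $\operatorname{range}V^*$.

Under (A1), its weak form $\mathbf 1^{\mathrm T}y\ge0$ is necessary for $x^*$ to be a limit with the order (6) and $X=U^*V^{*\mathrm T}$. To see this, apply Theorem 4 and (18) with $(\xi_A)_{h_k}=y+bV^*\mathbf 1$ and $(\xi_A)_{h_l}=bV^*\mathbf 1$ for $l\neq k$, and let $b\downarrow0$.

Under (A1), condition (A2) holds in each of the following cases.

- Some $K$ rows of $V^*$ form a positive diagonal matrix, and all columns have the same sum. Then $y\in\mathcal C_k$ is a nonnegative combination of the vectors $v_l^*-(v_k^{*\mathrm T}v_l^*)v_k^*$ with $l\ne k$, each of which has a positive sum.
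- Each $v_k^*$ is constant on its support, and the rows of $V^*$ outside that support have rank $K-1$. Then $\mathbf 1^{\mathrm T}y$ is the sum of the entries of $y$ outside the support, which are nonnegative and not all zero.

**Theorem 5:** Assume (A1) and (A2). Fix $\alpha_{\rm sp}>0$, $\alpha_{\rm sm}\ge0$, $L$ and $\Lambda\ge1$, and use the order (6). There are $\bar\rho,C>0$ with the following property. Let $\omega=\|X-U^*V^{*\mathrm T}\|$. If

$$\max\{\omega,\ \|x_0-x^*\|,\ P_0\}\le\bar\rho,\qquad\max_k\eta_k(0)\le\Lambda\min_k\eta_k(0),$$

then the run is regular and, for all large $t$,

$$\|x_t-x^*\|\le C\Big(\omega+\frac1t\Big).$$

In particular, the recovery is exact for noiseless data.

Neither dropping the penalty nor keeping its effective weight fixed has this property. For $K\ge2$ and small $b>0$, the pairs
$$\big(U^*(I+b\mathbf 1\mathbf 1^{\mathrm T})^{-1},\ V^*(I+b\mathbf 1\mathbf 1^{\mathrm T})\big)$$
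are other exact factorizations, so unregularized HALS stops at each of them. If instead $W$ is normalized and a fixed $L^1$ penalty is used, no exact factorization is stationary, because shrinking $H$ decreases the objective to first order.

To prove the theorem, let $Y$ be a best rank-$K$ approximation of $X$, and put

$$D_{\min}=\tfrac12\|X-Y\|^2,\qquad e=\|Y-UV^{\mathrm T}\|,\qquad\rho=\|x-x^*\|.$$

**Lemma 3:** If $x\ge0$ and $\rho,\omega$ are sufficiently small, the following statements hold.

(a) $D(x)-D_{\min}\asymp e^2$ and $\|\nabla D(x)\|\le Ce$.

(b) $e\le C\|\nabla D(x)-g\|$ for all $g\ge0$ with $\langle g,x\rangle=0$.

(c) The columns of each of $V,V^*$ lie within $C(e+\omega)$ of the range of the other. Also, $\rho\le C(\|V-V^*\|+e+\omega)$.

(d) If $x$ is normalized, then $\mathbf 1^{\mathrm T}(v_k-v_k^*)\ge c\|v_k-v_k^*\|-C(e+\omega)$.

*Proof:* The matrices $U$, $V$ and $Y$ have rank $K$ and uniformly bounded pseudoinverses. Thus the columns of $U$ and $V$ lie within $O(e)$ of the ranges of $Y$ and $Y^{\mathrm T}$, respectively. We also have $\|X-Y\|\le\omega$, $(X-Y)Y^{\mathrm T}=0$ and $Y^{\mathrm T}(X-Y)=0$. Hence $(X-Y)V$ and $(X-Y)^{\mathrm T}U$ are $O(\omega e)$, and $\langle X-Y,UV^{\mathrm T}\rangle=O(\omega e^2)$. This proves (a).

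For (b), write $g=(g_U,g_V)$ and $b=\|\nabla D(x)-g\|$. Since $U>0$, we have $g_U=0$. Thus $EV$ and $E^{\mathrm T}U+g_V$ are $O(b)$, and so is $V^{\mathrm T}g_V$. The entries of $V\mathbf 1$ are bounded away from zero and $g_V\ge0$. Therefore $g_V=O(b)$ and $E^{\mathrm T}U=O(b)$.

Put $\hat E=Y-UV^{\mathrm T}$. Then $\hat EV$ and $\hat E^{\mathrm T}U$ are $O(b+\omega e)$. If $\mathcal P_U$ and $\mathcal P_V$ project onto the orthogonal complements of the two ranges, then
$$\mathcal P_U\hat E\mathcal P_V=(\mathcal P_UY)Y^\dagger(Y\mathcal P_V)=O(e^2).$$
Hence $e\le C(b+\omega e+e^2)$, which gives (b).

Statement (c) follows by applying pseudoinverses to $UV^{\mathrm T}-U^*V^{*\mathrm T}=O(e+\omega)$.

For (d), let $y=v_k-v_k^*$. It satisfies the inequalities defining $\mathcal C_k$, lies within $C(e+\omega)$ of $\operatorname{range}V^*$, and has $y^{\mathrm T}v_k^*=-\|y\|^2/2$. By Hoffman's bound [18], the distance to a fixed polyhedron is at most a constant times the violation of its constraints. So some $y'\in\mathcal C_k$ satisfies $\|y-y'\|\le C(e+\omega+\|y\|^2)$. By (A2) and compactness, $\mathbf 1^{\mathrm T}y'\ge c\|y'\|$, and (d) follows. □

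*Proof of Theorem 5:* We choose a small radius $\hat\rho$, and then a much smaller $\bar\rho$. The constants below do not depend on these radii once they are small.

Throughout the run, $f-D_{\min}\le C\bar\rho$. Hence $P_t$ and $\sum_td_t^2$ are at most $C\bar\rho$. As $D_{K-1}$ is bounded away from zero, the run is regular by (7). We work with the rounds before $\rho_t$ first exceeds $\hat\rho$, where Lemmas 1 and 3 apply. Step 4 will show that this never happens.

*Step 1: Scales.* For the order (6), Lemma 1(c) reads $p_k=u_k^{\mathrm T}\delta_{w_k}+O(d^2)$. Thus

$$\|w_k^+\|=\|w_k\|\Big(1+\frac{p_k}{\|u_k\|^2}\Big)\exp(O(d^2)).$$

Since $p_k\|w_k\|\asymp1$ and $\sum_td_t^2\le1$, we get $\|w_k(t)\|\asymp\|w_k(0)\|+t$. The bound on the initial scales then gives

$$p_k(t)\asymp P_t\asymp\frac1{t+1/P_0}.\tag{19}$$

Lemma 3(b) at $x+\delta$ gives $e^+\le Cd$, and hence $e\le Cd$. So $\nabla F=O(d)$ on the segment from $x$ to $x+\delta$, which implies $d\le C\|\delta\|$. On the other hand, Lemma 1(c) and (d) give $a_k=O(P+\|\zeta\|+d^2)$, and the same bound for $\delta$. Therefore

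$$e+e^+\le Cd,\qquad d\le C(P+\|\zeta\|).\tag{20}$$

*Step 2: A descent inequality.* Put $\mu_k=\alpha_{\rm sp}\eta_k\asymp P$. The smoothness term contributes only $O(P^2)$ to $\nabla F$. The updates of component $k$ therefore satisfy

$$R_k^{\mathrm T}u_k-\mu_k\mathbf 1=\lambda_kv_k^+-g_{h_k}+O(P^2),\qquad u_k^+=R_kv_k^+.\tag{21}$$

Here $\lambda_k=\|u_k\|^2\|v_k+\delta_{h_k}\|\ge c$, $g_{h_k}\ge0$ and $g_{h_k}^{\mathrm T}v_k^+=0$. The second equation uses $u_k^+>0$. Apart from its error term, the first equation describes normalized soft thresholding, as used in sparse principal component analysis [19]. Define

$$\Phi=D(x)-D_{\min}+\sum_k\mu_k\mathbf 1^{\mathrm T}(v_k-v_k^*).$$

With $u_k$ and $\mu_k$ fixed, replacing the unit vector $v_k$ by $v_k^+$ decreases $\Phi$ by

$$(R_k^{\mathrm T}u_k-\mu_k\mathbf 1)^{\mathrm T}(v_k^+-v_k)\ge\frac{\lambda_k}2\|v_k^+-v_k\|^2-CP^2\|\zeta\|.$$

Replacing $u_k$ by $u_k^+$ then decreases it by $\|u_k^+-u_k\|^2/2$. Finally, $\mu_k^+-\mu_k=O(Pd)$. Hence

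$$\Phi^+\le\Phi-c\|\zeta\|^2+CP^2\|\zeta\|+CPd\rho^+.\tag{22}$$

Lemma 3(a) and (d), together with $ce^2-CPe\ge-CP^2$, also give

$$-CP(P+\omega)\le\Phi\le C(e^2+P\rho).\tag{23}$$

*Step 3: Slow and fast rounds.* Call a round *slow* if $\|\zeta\|\le c_1P$, and *fast* otherwise, where $c_1\in(0,1]$ is chosen below. In a slow round, (20) gives $d+e+e^+\le CP$.

Let $E_k=R_k-u_k^+v_k^{+\mathrm T}$ be the residual just after component $k$ is updated. Then $E_kv_k^+=0$. All these residuals differ from each other and from $E$ by $O(\|\zeta\|)$. Thus
$$E_kV^+=O(\|\zeta\|),\qquad E_k^{\mathrm T}u_k=O(d).$$

Let $y=v_k^*-v_k^+$. By Lemma 3(c), its component orthogonal to $\operatorname{range}V^+$ is $O(e^++\omega)$. In a slow round, it follows that

$$|u_k^{\mathrm T}E_ky|\le CP(c_1\rho^++P+\omega).$$

We can rewrite (21) as
$$E_k^{\mathrm T}u_k-\mu_k\mathbf 1=\lambda_k'v_k^+-g_{h_k}+O(P^2).$$
Taking the inner product with $v_k^+$ shows that $\lambda_k'=O(P)$. Now take the inner product with $y$, and use $g_{h_k}^{\mathrm T}y\ge0$ and $v_k^{+\mathrm T}y=-\|y\|^2/2$. After division by $\mu_k$, we obtain

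$$\mathbf 1^{\mathrm T}(v_k^+-v_k^*)\le C\big((\rho^+)^2+c_1\rho^++P+\omega\big).$$

By Lemma 3(c) and (d), $\rho^+$ obeys a bound of the same form. Fixing $c_1$ small and taking $\hat\rho$ small, we conclude that

$$\rho^+\le C(P^++\omega),\qquad e^+\le CP^+\qquad\text{after a slow round.}\tag{24}$$

In a fast round, $P$ and $d$ are $O(\|\zeta\|)$. After reducing $\hat\rho$ and $\bar\rho$ if necessary, (22) gives

$$\Phi^+\le\Phi-cP\|\zeta\|\qquad\text{in a fast round.}\tag{25}$$

*Step 4: Confinement.* Consider first the initial rounds during which $e>C_2P$, where $C_2$ is large. By (20), $|P^+-P|\le CPd\le d^2/2$ in these rounds. Thus

$$D-D^+\ge d^2/2\ge c\,d\sqrt{D-D_{\min}}.$$

Summing the decreases of $\sqrt{D-D_{\min}}$ shows that these rounds have $\sum d\le C\bar\rho$. Since $d\ge cP$, (19) forces them to end. At that time, $\rho\le C\bar\rho$ and $e\le C_2P$.

Next, consider consecutive fast rounds $s,\dots,t-1$, with $e_s\le CP_s$ and $\rho_s\le C\bar\rho$. As long as $t-s\le1/P_s$, (19) gives $P_\tau\asymp P_s$ on this interval. Summing (25) and using (23), we obtain

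$$c\,(t-s)P_s\le\sum_{\tau=s}^{t-1}\|\zeta_\tau\|\le C(\rho_s+P_s+\omega).$$

The right-hand side is $O(\bar\rho)$. For small $\bar\rho$, a slow round must therefore occur before $t-s$ reaches $1/(2P_s)$. Until then,
$$\rho_t\le C(\rho_s+P_t+\omega).$$

Apply this estimate at the end of the initial rounds, and then after every slow round, using (24). It gives $\rho_t\le C\bar\rho<\hat\rho$ at all times, so the run never leaves the neighborhood. After the first slow round, it gives $\rho_t\le C(P_t+\omega)$. The theorem follows from (19). □

## 5. Conclusion

We have studied the GSHALS algorithm when only one factor is regularized. On regular runs, the penalty decays at the exact order $1/t$. When the normalized factors converge, a linear complementarity problem gives the leading constant, and the interleaved and swapped orders minimize it for the given limit. The swapped order also recovers factors satisfying (A1) and (A2) from nearby initial points with small and comparable penalties, and the recovery is stable under noise.

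We have not proved that the normalized factors converge on every regular run, and the recovery theorem is local. Future problems are to find conditions for global recovery and to extend Theorem 3 to all update orders.
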